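\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Semantic Rate Distortion Beyond Gaussian Sources: The Exact Worst Case of Strategic Posterior Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akyol recently found the strategic rate--distortion function of a linear Gaussian
model in which the encoder and a Bayesian decoder have different quadratic objectives.
We extend this result to every memoryless source with finite second moments, with
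arbitrary semantics and an arbitrary encoder observation.
Our main theorem bounds the rate--distortion function by a waterfilling formula with
two water levels. One level is set by the target distortion, and the other by the value
of persuasion without a rate limit.
The formula reduces to the known solution for Gaussian sources, and it is the exact
worst case among sources with given second moments and a given unconstrained value.
It implies that $R$ nats always secure a fraction $1-e^{-2R/k}$ of the unconstrained
gain, where $k$ is the dimension of the state. This fraction is optimal.
Gaussian test channels cannot provide such a guarantee, and the proof uses an adaptive
sequence of weak binary signals instead.
We also give a single-letter coding theorem and a converse that holds at every rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Learning systems exchange compressed representations between components that need not
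share an objective, and their data are seldom Gaussian. In classical rate--distortion
(RD) theory, a Gaussian model is nevertheless a safe basis for design. The Gaussian source
is the hardest one with a given covariance, so its RD function is a guarantee for all
the others. This paper finds the corresponding guarantee when objectives are misaligned.

We work in the model of Akyol \cite{akyol2026}. An encoder commits to a code of rate $R$.
The decoder responds with the MMSE estimate $\hat X$ of a state $X\in\mathbb R^k$, while
the encoder would like $\hat X$ to be close to a semantic variable $\Theta$.
Theorems~1--4 of \cite{akyol2026} determine the encoder's least distortion $D_e(R)$ when
$\Theta=BX+V$, the vectors $X$ and $V$ are independent and Gaussian, and the encoder sees
$X$, $\Theta$, or both. The non-Gaussian case is left open there.

The classical reasoning does not settle that case. A strategic encoder wants to reveal
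some directions of the source and to conceal others. These directions are uncorrelated,
but they need not be independent, and a Bayesian decoder exploits the dependence.
As a result, the distortion can exceed its Gaussian value, and the Gaussian test channel
can lose the entire benefit of communication (Remark~\ref{rem:fail}).

Our main result is the following replacement. Let $D_0$ and $D_\infty$ be the distortions
at zero and at infinite rate. Let $\lambda_1,\dots,\lambda_p$, with $p\le k$, be the
positive eigenvalues over which the Gaussian solution waterfills. Then every source satisfies
\begin{equation}
R(D)\le\frac12\sum_{i=1}^p\log\frac{\min\{\lambda_i,\nu_0\}}{\min\{\lambda_i,\nu_D\}},
\qquad D_\infty<D\le D_0,
\label{eq:main}
\end{equation}
where the two water levels solve
\begin{equation}
\sum_{i=1}^p\min\{\lambda_i,\nu_0\}=D_0-D_\infty,
\qquad
\sum_{i=1}^p\min\{\lambda_i,\nu_D\}=D-D_\infty .
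\label{eq:levels}
\end{equation}
For Gaussian sources $\nu_0=\max_i\lambda_i$, and \eqref{eq:main} becomes the equality
of \cite{akyol2026}. For all sources it gives
\begin{equation}
D_0-D_e(R)\ \ge\ \big(1-e^{-2R/k}\big)\,(D_0-D_\infty).
\label{eq:fraction}
\end{equation}
Thus one bit per state dimension earns at least three quarters of what unlimited
communication would earn, even when that amount is tiny compared with the variances of the source.

\smallskip
Our contributions are as follows:
(i) we extend the single-letter characterization of $D_e(R)$ to all square-integrable sources;
(ii) we prove \eqref{eq:main} and \eqref{eq:fraction};
(iii) we prove a converse at every rate and use it to show that \eqref{eq:main} is the exact worst case;
(iv) we identify the sources that follow the Gaussian curve; and
(v) we remove the Gaussian hypothesis from the depth-scaling law of \cite{akyol2026}.

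\smallskip
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model.
Section~\ref{sec:main} contains the theorems and their proofs.
Section~\ref{sec:learning} treats layered inference and nonlinear semantics.
Section~\ref{sec:discussion} describes the limits of the results, and
Section~\ref{sec:conclusion} closes the paper.

\section{Related Work}
\label{sec:related}

\subsection{Rate--Distortion Theory}

Under a common quadratic distortion, the RD function lies between the Shannon lower bound
and the Gaussian reverse-waterfilling function \cite{berger1971}.
Theorems~\ref{thm:upper} and~\ref{thm:lower} reduce to these two bounds when $\Theta=X$.
The classical upper bound is proved by analyzing a linear decoder. That step is unavailable
here, because a better decoder can be worse for the encoder.

\subsection{Strategic Communication and Bayesian Persuasion}

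The commitment model is that of Kamenica and Gentzkow \cite{kg2011}.
Without a rate limit, quadratic persuasion was solved for Gaussian priors by
Tamura \cite{tamura2018}. General priors were studied by Malamud and
Schrimpf \cite{malamud2021} and by Kramkov and S\^irbu \cite{ks2022}, whose
Theorem~2.5 gives a dual formula for our $D_0-D_\infty$.
Le Treust and Tomala \cite{lt2019} proved that, for finitely many states and actions,
block coding turns a capacity limit into a mutual-information constraint.
Our Theorem~\ref{thm:coding} adapts their argument to general alphabets.
Single-shot problems with finitely many messages are treated in \cite{aybas2019,anand2024}.

\subsection{Semantic Communication}

The scalar Gaussian strategic RD function is due to Akyol, Langbort, and
Ba\c{s}ar \cite{alb2017}, and strategic semantic formulations appear in \cite{xiao2022}.
The closest work is \cite{akyol2026}, which solves the vector Gaussian problem.
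Munif, Varma, and Lasaulce \cite{munif2026} study a related Gaussian model with
noiseless and noisy channels.

\subsection{Localization and Transport Inequalities}

Our binary signals are linear tilts of the posterior, as in the localization schemes of
Chen and Eldan \cite{chen2022}. Eldan \cite{eldan2020} used stochastic localization to trade
mutual information against posterior covariance; see also \cite{am2022}. Those results bound
the covariance in the Loewner order. We need to contract an indefinite trace of the
covariance by a sharp factor, which we do by choosing each tilt from the current posterior.
Our converse applies Talagrand's coordinatewise transport argument \cite{talagrand1996}
to a conditional quantile signal. Such signals come from Rosenblatt's
transform \cite{rosenblatt1952} and are central to the theory of privacy-preserving signals of
Strack and Yang \cite{strack2024}.

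\subsection{Summary}

Earlier work gives explicit strategic RD functions for Gaussian sources, variational
formulas for finite sources, and structural results for general sources at infinite rate.
To our knowledge, the worst-case RD function \eqref{eq:main} and the guarantee
\eqref{eq:fraction} are new, even for $k=1$.

\section{Problem Formulation}
\label{sec:model}

{\it Notation}: Rates are in nats. We write $\preceq$ for the Loewner order, $|\cdot|$ for the
Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm.
Relative entropy is $\KL$, and $\gamma_p$ is the standard Gaussian law on $\mathbb R^p$.

Let $(X_t,\Theta_t,Z_t)$, $t\ge1$, be i.i.d.\ copies of $(X,\Theta,Z)$. The vectors
$X,\Theta\in\mathbb R^k$ have finite second moments, and the observation $Z$ takes values in
a standard Borel space. The joint law is otherwise arbitrary and is known to both parties.
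The direct, remote, and full-information regimes are $Z=X$, $Z=\Theta$, and $Z=(X,\Theta)$.

An $(n,R)$ code maps $Z^n$ to a message $M$ with at most $e^{nR}$ values. Private
randomization is allowed, although we will not need it for block codes. The decoder's best
response is $\hat X_t=\E[X_t\mid M]$, and the encoder incurs
\begin{equation}
\frac1n\sum_{t=1}^n\E\big[(\Theta_t-\hat X_t)^\top W_e(\Theta_t-\hat X_t)\big],
\qquad W_e\succ0 .
\label{eq:dist}
\end{equation}
Let $D_e(R)$ be the infimum, over sequences of $(n,R)$ codes, of the upper limit of \eqref{eq:dist}. Put
\[
D_0=D_e(0),\qquad D_\infty=\lim_{R\to\infty}D_e(R),\qquad R(D)=\inf\{R:D_e(R)\le D\}.
\]

{\it Normalized source}: Define
\[
\Xi=\E\!\left[\begin{bmatrix}X\\ \Theta\end{bmatrix}\,\middle|\,Z\right]
-\E\begin{bmatrix}X\\ \Theta\end{bmatrix},
\qquad
\Omega=\begin{bmatrix}-W_e&W_e\\ W_e&0\end{bmatrix}.
\]
Whitening and rotating, we may write $\Xi=CS'$, where $S'$ is a linear function of $\Xi$ with
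identity covariance and $C^\top\Omega C$ is diagonal. Delete the coordinates whose diagonal
entry is zero. This leaves a centered vector $S\in\mathbb R^d$ with $\Cov(S)=I$, and a matrix
\[
\Lambda=\diag(\lambda_1,\dots,\lambda_d),\qquad
\lambda_1\ge\dots\ge\lambda_p>0>\lambda_{p+1}\ge\dots\ge\lambda_d .
\]
The $\lambda_i$ are the nonzero eigenvalues of $\Cov(\Xi)^{1/2}\,\Omega\,\Cov(\Xi)^{1/2}$.
The quadratic form of $\Omega$ vanishes on a subspace of codimension $k$, so $p\le k$. Write
\[
Q(s)=s^\top\Lambda s,\qquad \lambda_+=\sum_{i\le p}\lambda_i,\qquad
S_+=(S_1,\dots,S_p),\qquad S_-=(S_{p+1},\dots,S_d).
\]
We assume $p\ge1$. Otherwise $D_e(R)=D_0$ for all $R$, by Lemma~\ref{lem:reduce} below.

A \emph{signal} is a random variable $U$ jointly distributed with $S$. Define its gain, and the best gains, by
\begin{equation}
g(U)=\E\,Q(\E[S\mid U]),\qquad G(R)=\sup_{I(S;U)\le R}g(U),\qquad G_\infty=\sup_U g(U).
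\label{eq:gain}
\end{equation}
Time sharing shows that $G$ is concave. Full disclosure and Jensen's inequality give
$\tr\,\Lambda\le G_\infty\le\lambda_+$. Also $G_\infty>0$. Indeed, let $f$ be a centered truncation of
$S_1$ at a high level and let $c>0$ be small. The signal with
$\Pr(U=\pm1\mid S)=(1\pm cf)/2$ has gain $c^2Q(\E[fS])>0$.

{\it Waterfilling}: For $\nu\ge0$ let $F(\nu)=\sum_{i\le p}\min\{\lambda_i,\nu\}$.
For $0<\delta\le\lambda_+$, let $\nu(\delta)\in(0,\lambda_1]$ solve $F(\nu)=\delta$, and set
\[
R_\Lambda(\delta)=\frac12\sum_{i\le p}\log\frac{\lambda_i}{\min\{\lambda_i,\nu(\delta)\}}.
\]
This is the classical RD function of a Gaussian vector with variances
$\lambda_1,\dots,\lambda_p$ \cite{berger1971}. It is convex and decreasing, with
$R_\Lambda'(\delta)=-1/(2\nu(\delta))$. Its inverse is
\begin{equation}
\Delta_\Lambda(R)=\min\Big\{\sum_{i\le p}\lambda_ie^{-2r_i}:\ r_i\ge0,\ \sum_{i\le p}r_i\le R\Big\}.
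\label{eq:wf}
\end{equation}
Since $\delta\le p\,\nu(\delta)$, we have $\Delta_\Lambda'\le-2\Delta_\Lambda/p$, and therefore
\begin{equation}
\Delta_\Lambda(r+R)\le e^{-2R/p}\Delta_\Lambda(r),\qquad r,R\ge0 .
\label{eq:decay}
\end{equation}

\section{Main Results}
\label{sec:main}

We first reduce the coding problem to \eqref{eq:gain}. We then prove the two-level bound,
prove a converse, and construct sources for which the two meet.
We often use the following form of the orthogonality principle. If $Y$ is square integrable and
$\hat Y,\hat Y'$ are its conditional means given $U$ and given $(U,U')$, then
\begin{equation}
\E\,Q(\hat Y')=\E\,Q(\hat Y)+\E\,Q(\hat Y'-\hat Y).
\label{eq:orth}
\end{equation}

\subsection{Arbitrary Sources: Single-Letter Characterization}

\begin{lemma}
\label{lem:reduce}
Let $S^{(t)}$ be the copy of $S$ at time $t$. The distortion \eqref{eq:dist} of any code equals
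$D_0-\frac1n\sum_t\E\,Q(\E[S^{(t)}\mid M])$.
\end{lemma}

\begin{proof}
Drop the time index and let $\hat\Theta=\E[\Theta\mid M]$. The distortion of one letter is
\[
\E[\Theta^\top W_e\Theta]-\E\big[2\hat\Theta^\top W_e\hat X-\hat X^\top W_e\hat X\big].
\]
The expression in the second expectation is the quadratic form of $\Omega$ at $(\hat X,\hat\Theta)$.
The message depends on the source only through $Z^n$, so
$(\hat X,\hat\Theta)=\E(X,\Theta)+\hat\Xi$, where $\hat\Xi=\E[\Xi\mid M]$ is centered.
The distortion is thus a constant minus
$\E[\hat\Xi^\top\Omega\hat\Xi]=\E\,Q(\E[S\mid M])$.
A constant message identifies the constant as $D_0$.
\end{proof}

\begin{lemma}
\label{lem:finite}
For every signal $U$ and every $\eps>0$ there are a finite-valued function $\bar S$ of $S$,
with $\E[S\mid\bar S]=\bar S$, and a finite-valued signal $U'$ generated from $\bar S$, such that
$I(S;U')\le I(S;U)$ and $|g(U')-g(U)|\le\eps$.
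\end{lemma}

\begin{proof}
By martingale convergence, $\E[S\mid U]$ has a finite quantization $U_1$ for which
$\E[S\mid U_1]$ is arbitrarily close to $\E[S\mid U]$ in $L^2$. Likewise, the conditional mean
$\bar S$ of $S$ given a fine finite partition of $\mathbb R^d$ is arbitrarily close to $S$ in $L^2$.
Generate $U'$ from $\bar S$ with the kernel $P_{U_1\mid\bar S}$. Then
$I(S;U')=I(\bar S;U_1)\le I(S;U)$. Moreover, $\E[S\mid U']=\E[\bar S\mid U']$ has the law of
$\E[\bar S\mid U_1]$, which is within $\|S-\bar S\|_2$ of $\E[S\mid U_1]$.
The claim follows because $\E\,Q(\cdot)$ is continuous on $L^2$.
\end{proof}

\begin{theorem}
\label{thm:coding}
For every source and every $R\ge0$, we have $D_e(R)=D_0-G(R)$. Also $D_\infty=D_0-G_\infty$.
\end{theorem}

\begin{proof}
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else.

\emph{Converse:} The letters are independent, so
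\begin{equation}
I(S^{(T)};M,T)=\frac1n\sum_t I(S^{(t)};M)\le\frac1nH(M)\le R .
\label{eq:single}
\end{equation}
By Lemma~\ref{lem:reduce}, the distortion is $D_0-g((M,T))\ge D_0-G(R)$.

\emph{Achievability:} The case $R=0$ is trivial, and $G$ is continuous on $(0,\infty)$ by concavity.
By Lemma~\ref{lem:finite}, it suffices to attain $g(U)$ when $U$ is finite-valued, is generated
from a finite-valued $\bar S$ as in that lemma, and has $I(\bar S;U)<R$.
We use the covering lemma \cite[Lemma~3.3]{egk2011}, with its slack parameters sent slowly to zero.
It provides a function $M$ of $(\bar S^{(t)})_{t\le n}$ with $\exp\{nI(\bar S;U)+o(n)\}$ values,
and codewords $u^n(m)$, such that the joint type of $(\bar S^{(t)},u_t(M))_{t\le n}$ converges in
probability to $P_{\bar SU}$.

We must check that the decoder learns no more than intended; here we follow \cite{lt2019}.
Let $\tilde U=u_T(M)$. The law of $(\bar S^{(T)},\tilde U)$ is the expected joint type, so it tends to
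$P_{\bar SU}$. Arguing as in \eqref{eq:single},
\[
I(\bar S^{(T)};M,T\mid\tilde U)\le\frac1nH(M)-I(\bar S^{(T)};\tilde U)\le o(1).
\]
By Pinsker's inequality and the boundedness of $\bar S$,
\[
\big\|\E[\bar S^{(T)}\mid M,T]-\E[\bar S^{(T)}\mid\tilde U]\big\|_2\to0 .
\]
Since $\E[S^{(T)}\mid M,T]=\E[\bar S^{(T)}\mid M,T]$, we conclude that $g((M,T))\to g(U)$.

Finally, finite-valued signals carry finite information, so $G(R)\to G_\infty$ by Lemma~\ref{lem:finite}.
\end{proof}

\begin{remark}
\label{rem:fail}
Two examples with $k=1$, $W_e=1$, and full information show why the Gaussian solution is not a guarantee.

First let $\Theta=X+V$ with $X\sim\gamma_1$ and $V$ independent, centered, and of unit variance.
The gain is $\E\hat X^2+2\E\hat X\hat V$, where $\hat V=\E[V\mid U]$.
For Gaussian $V$, its optimum is $\frac{1+\sqrt5}{2}(1-e^{-2R})$.
Suppose instead that $V=\pm\alpha^{-1/2}$ with probability $\alpha/2$ each, and $V=0$ otherwise. Then
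$|\E\hat X\hat V|\le\|X\|_4\|V\|_{4/3}=(3\alpha)^{1/4}$, so $G(R)\le1-e^{-2R}+2(3\alpha)^{1/4}$.
At any fixed $R>0$, the distortion exceeds its Gaussian value once $\alpha$ is small.

Next let $S_1\sim\gamma_1$, $S_2=(S_1^2-1)/\sqrt2$, $X=S_1+S_2$, and $\Theta=S_1$, so that
$\Lambda=\diag(1,-1)$. The Gaussian design sends $S_1$ plus noise. At rate $R$ it gains $s-s^2$,
where $s=1-e^{-2R}$, and this tends to zero as $R\to\infty$. The sign of $S_1$ alone gains $2/\pi$.
\end{remark}

\subsection{Adaptive Posterior Design: Two-Level Waterfilling}

Our scheme starts from the posterior mean $Y$ of a nearly optimal unconstrained signal and
discloses $Y$ gradually. When the posterior covariance of $Y$ is $K$, the gain still to be
collected is $\tr(\Lambda K)$. Define
\[
\ell(K)=\max\big\{0,\ \lambda_{\max}(K^{1/2}\Lambda K^{1/2})\big\}.
\]
The next lemma shows that gain can be collected at about $2\ell(K)$ per nat.
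The one after it shows that $\ell(K)$ cannot be small on average while much gain remains.

\begin{lemma}
\label{lem:bit}
Let $Y$ have mean $\mu$ and covariance $K$, with $|Y|\le b$ and $\ell(K)\ge\eta>0$.
Let $\chi=2b^2\|\Lambda\|/\eta$ and $0<\tau\le\chi^{-2}$. Then there is a binary variable $A$,
generated from $Y$, with
\[
Q(\E[Y\mid A]-\mu)=\tau\,\ell(K),\qquad I(Y;A)\le\frac\tau2(1+\chi^2\tau).
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit eigenvector of $K^{1/2}\Lambda K^{1/2}$ for the eigenvalue $\ell=\ell(K)$. Put
\[
a=\ell^{-1}\Lambda K^{1/2}v,\qquad \xi=\sqrt\tau\,a^\top(Y-\mu).
\]
Then $K^{1/2}a=v$, so $\E\xi=0$ and $\E\xi^2=\tau$. Since $\|K\|\le b^2$, we have
$|a|\le b\|\Lambda\|/\eta$, and so $|\xi|\le\chi\sqrt\tau\le1$. Let
\[
\Pr(A=\pm1\mid Y)=(1\pm\xi)/2 .
\]
The variable $A$ is uniform, and Bayes' rule gives
\[
\E[Y\mid A]-\mu=A\,\E[\xi(Y-\mu)]=A\sqrt\tau\,Ka=A\sqrt\tau\,K^{1/2}v .
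\]
The value of $Q$ at this vector is $\tau\ell$. Expanding the binary relative entropy,
\[
I(Y;A)=\E\sum_{j\ge1}\frac{\xi^{2j}}{2j(2j-1)}\le\frac12\E[\xi^2+\xi^4]\le\frac\tau2(1+\chi^2\tau).
\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:inertia}
If $K$ is a random positive semidefinite matrix with $\E K\preceq I$, then
$\E\,\tr(\Lambda K)\le F(\E\,\ell(K))$.
\end{lemma}

\begin{proof}
For $0\le j\le p$, let $\Lambda_j$ be $\Lambda$ with $\lambda_{j+1},\dots,\lambda_p$ replaced by zero.
The matrix $K^{1/2}\Lambda_jK^{1/2}$ is a positive semidefinite matrix of rank at most $j$ minus a
positive semidefinite matrix. It therefore has at most $j$ positive eigenvalues. Each of them is
at most $\ell(K)$, because $\Lambda_j\preceq\Lambda$. Hence
\[
\tr(\Lambda K)\le j\,\ell(K)+\sum_{j<i\le p}\lambda_iK_{ii}.
\]
Take expectations, use $\E K_{ii}\le1$, and let $j$ be the number of indices with $\lambda_i>\E\,\ell(K)$.
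\end{proof}

\begin{lemma}
\label{lem:descent}
Let $Y$ be bounded, with $\Cov(Y)\preceq I$ and $\delta_0:=\tr(\Lambda\Cov(Y))>0$.
Fix $R>0$ and $\eps\in(0,1)$. For all sufficiently small $\tau>0$ there are binary variables
$A_1,A_2,\dots$, generated from $Y$, with the following properties. Write $A^m=(A_1,\dots,A_m)$ and
$\delta_m=\E\,Q(Y-\E[Y\mid A^m])$. Then
\begin{align}
I(Y;A_{m+1}\mid A^m)&\le(1+\eps)\tau/2 &&\text{for all }m\ge0,
\label{eq:stepinfo}\\
\delta_m&\le\Delta_\Lambda\big(R_\Lambda(\delta_0)+(1-\eps)m\tau/2\big) &&\text{whenever }m\tau/2\le R.
\label{eq:steploss}
\end{align}
\end{lemma}

\begin{proof}
Note that $\delta_0\le\lambda_+$. Let $|Y|\le b$, and put
\[
\delta_*=\Delta_\Lambda(R_\Lambda(\delta_0)+R)>0,\qquad \eta=\eps\,\nu(\delta_*).
\]
Take $\tau\le\eps\chi^{-2}$, with $\chi$ as in Lemma~\ref{lem:bit}.
Given $A^m$, let $K_m=\Cov(Y\mid A^m)$ and $\ell_m=\ell(K_m)$. If $\ell_m\ge\eta$, draw $A_{m+1}$ by
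applying Lemma~\ref{lem:bit} to the conditional law of $Y$. Otherwise set $A_{m+1}=1$.
This gives \eqref{eq:stepinfo}. By \eqref{eq:orth},
\begin{equation}
\delta_m-\delta_{m+1}=\tau\,\E\big[\ell_m\mathbf 1\{\ell_m\ge\eta\}\big]
\ \ge\ \tau\max\{0,\ \E\ell_m-\eta\}.
\label{eq:drop}
\end{equation}

We prove \eqref{eq:steploss} by induction. It holds for $m=0$. Suppose it holds for $m$, and that
$(m+1)\tau/2\le R$. If $\delta_{m+1}\le\delta_*$, there is nothing to prove. Otherwise
\eqref{eq:drop} gives $\delta_*<\delta_{m+1}\le\delta_m\le\lambda_+$.
We have $\delta_m=\E\,\tr(\Lambda K_m)$ and $\E K_m\preceq\Cov(Y)\preceq I$, so
Lemma~\ref{lem:inertia} yields $\E\ell_m\ge\nu(\delta_m)$. Also $\eta\le\eps\,\nu(\delta_m)$.
Thus \eqref{eq:drop} gives
\[
\delta_m-\delta_{m+1}\ge(1-\eps)\,\tau\,\nu(\delta_m).
\]
By the convexity of $R_\Lambda$ and the induction hypothesis,
\[
R_\Lambda(\delta_{m+1})\ge R_\Lambda(\delta_m)+\frac{\delta_m-\delta_{m+1}}{2\nu(\delta_m)}
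\ge R_\Lambda(\delta_0)+(1-\eps)\frac{(m+1)\tau}{2}.
\]
This is \eqref{eq:steploss} for $m+1$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $\rho=R_\Lambda(D_0-D_\infty)$. For every source and every $R\ge0$,
\begin{equation}
D_e(R)-D_\infty\ \le\ \Delta_\Lambda(R+\rho)\ \le\ e^{-2R/p}\,(D_0-D_\infty).
\label{eq:upper}
\end{equation}
In particular, \eqref{eq:main} and \eqref{eq:fraction} hold.
\end{theorem}

\begin{proof}
We may assume $R>0$. Let $U_0$ be a finite-valued signal with $\delta_0:=g(U_0)>0$, and let
$Y=\E[S\mid U_0]$. Then $Y$ is bounded and centered, $\Cov(Y)\preceq I$, and
$\tr(\Lambda\Cov(Y))=\delta_0$. Apply Lemma~\ref{lem:descent} with $\tau=2R/((1+\eps)m)$ and $m$ large.

We have the Markov chain $S-Y-A^m$, so \eqref{eq:stepinfo} gives $I(S;A^m)\le R$.
Since $\E[S\mid Y]=Y$, we also have $\E[S\mid A^m]=\E[Y\mid A^m]$. By \eqref{eq:orth} and \eqref{eq:steploss},
\[
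G(R)\ge g(A^m)=\delta_0-\delta_m
\ge\delta_0-\Delta_\Lambda\Big(R_\Lambda(\delta_0)+\frac{1-\eps}{1+\eps}R\Big).
\]
Let $\eps\to0$, and then let $\delta_0\to G_\infty$, as Lemma~\ref{lem:finite} permits.
With Theorem~\ref{thm:coding}, this proves the first inequality in \eqref{eq:upper}.
The second is \eqref{eq:decay}, and it implies \eqref{eq:fraction} because $p\le k$.
Finally, the right side of \eqref{eq:main} equals $R_\Lambda(D-D_\infty)-\rho$, and at this rate
\eqref{eq:upper} gives $D_e(R)\le D$.
\end{proof}

\begin{remark}
The shift $\rho$ is what makes the bound useful at low rates. One could pass the first $p$ coordinates
of $Y$ through a fixed Gaussian channel and discard the negative terms of $Q$. That yields only
$D_e(R)-D_\infty\le\Delta_\Lambda(R)$, which certifies no gain for $R\le\rho$.
Theorem~\ref{thm:sharp} shows that $\rho$ can be arbitrarily large when $\tr\,\Lambda\le0$.
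\end{remark}

\subsection{A Converse at Every Rate}

Define
\[
\kappa=\KL\big(P_{S_+S_-}\,\big\|\,\gamma_p\otimes P_{S_-}\big)
=\frac p2\log(2\pi e)-h(S_+\mid S_-)\ \in[0,\infty].
\]
We use the scalar form of Talagrand's inequality \cite{talagrand1996}. Let a real variable $\xi$ have a
density and distribution function $\Psi$, and let $\Phi$ be the distribution function of $\gamma_1$. Then
\begin{equation}
\E\big(\xi-\Phi^{-1}(\Psi(\xi))\big)^2\le2\,\KL(P_\xi\,\|\,\gamma_1).
\label{eq:tal}
\end{equation}

\begin{theorem}
\label{thm:lower}
If $\kappa<\infty$, then $D_e(R)-D_\infty\ge\Delta_\Lambda(R+\kappa)$ for all $R\ge0$.
Hence, for $D_\infty<D\le D_0$,
\begin{equation}
R_\Lambda(D-D_\infty)-\kappa\ \le\ R(D)\ \le\ R_\Lambda(D-D_\infty)-\rho .
\label{eq:sandwich}
\end{equation}
\end{theorem}

\begin{proof}
Let $U$ be a finite-valued signal with $I(S;U)\le R$. We show that a further disclosure improves
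its gain by at least $\Delta_\Lambda(R+\kappa)$. For $i\le p$ let
\[
C_i=(U,S_-,S_1,\dots,S_{i-1}),\qquad r_i=\E\,\KL(P_{S_i\mid C_i}\,\|\,\gamma_1)\ge0 .
\]
The chain rule gives
\begin{equation}
\sum_{i\le p}r_i=\kappa+I(S_+;U\mid S_-)\le\kappa+R .
\label{eq:chain}
\end{equation}
In particular, $S_i$ has a conditional density given $C_i$. Let $\Psi_i(\cdot\mid C_i)$ be its
conditional distribution function, and put $N_i=\Phi^{-1}(\Psi_i(S_i\mid C_i))$.
Then $N_i\sim\gamma_1$ is independent of $C_i$, and $N_1,\dots,N_{i-1}$ are functions of $C_i$.
So $N=(N_1,\dots,N_p)$ is independent of $(U,S_-)$.

Let $\zeta=\E[S\mid U,N]-\E[S\mid U]$. By this independence, $\zeta_i=0$ for $i>p$, and
$\E[\zeta_iN_i]=\E[S_iN_i]$ for $i\le p$. By \eqref{eq:orth} and the Cauchy--Schwarz inequality,
\begin{equation}
G_\infty-g(U)\ge g((U,N))-g(U)=\sum_{i\le p}\lambda_i\E\zeta_i^2
\ge\sum_{i\le p}\lambda_i\big(\E[S_iN_i]\big)^2 .
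\label{eq:improve}
\end{equation}
For $s>0$, apply \eqref{eq:tal} to $sS_i$ given $C_i$, and average. Since $\E S_i^2=1$, we get
\[
s^2+1-2s\,\E[S_iN_i]\le2r_i+s^2-1-2\log s .
\]
The choice $s=e^{r_i}$ gives $\E[S_iN_i]\ge e^{-r_i}$. Now \eqref{eq:wf}, \eqref{eq:chain}, and
\eqref{eq:improve} give $G_\infty-g(U)\ge\Delta_\Lambda(R+\kappa)$.
Lemma~\ref{lem:finite} and Theorem~\ref{thm:coding} yield the first claim.
Inverting it, and using Theorem~\ref{thm:upper}, gives \eqref{eq:sandwich}.
\end{proof}

\begin{remark}
In each of the three Gaussian regimes of \cite{akyol2026}, $S$ is standard Gaussian, so $\kappa=0$.
Then \eqref{eq:sandwich} forces $\rho=0$, and
\begin{equation}
D_e(R)=D_0-\lambda_++\Delta_\Lambda(R).
\label{eq:gauss}
\end{equation}
This is the function described by Theorems~1--4 of \cite{akyol2026}. Under the commutation
hypothesis of the last of these, $\lambda_1,\dots,\lambda_p$ are the numbers denoted $a_i^+$ there.
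\end{remark}

\subsection{The Exact Worst Case}

Take $Z=(X,\Theta)$, and fix $W_e$ and the mean and covariance of $(X,\Theta)$.
These data determine $D_0$ and $\Lambda$, but not $D_\infty$. Recall that $D_0-D_\infty$ always lies
between $\max\{0,\tr\,\Lambda\}$ and $\lambda_+$.

\begin{theorem}
\label{thm:sharp}
Let $\max\{0,\tr\,\Lambda\}<\delta\le\lambda_+$, and let $\mathcal P_\delta$ be the set of laws of
$(X,\Theta)$ with the given mean and covariance and with $D_0-D_\infty=\delta$.
Then $\mathcal P_\delta$ is nonempty, and for every $D\in(D_0-\delta,D_0]$,
\[
\sup_{\mathcal P_\delta}R(D)
=\frac12\sum_{i=1}^p\log\frac{\min\{\lambda_i,\nu_0\}}{\min\{\lambda_i,\nu_D\}},
\]
with $\nu_0,\nu_D$ as in \eqref{eq:levels}. A single sequence of laws approaches the supremum uniformly in $D$.
\end{theorem}

\begin{proof}
Every centered law of $S$ with identity covariance comes from a source with the given moments.
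To see this, complete $S$ to $S'$ with independent standard normal coordinates, and add the given
mean to $CS'$. By \eqref{eq:sandwich}, it therefore suffices to construct laws of $S$ with
$G_\infty=\delta$ and $\limsup\kappa\le R_\Lambda(\delta)$.
We use a Gaussian vector plus rare outliers that contribute variance but almost no gain.

\emph{Construction:} Let $\max\{0,\tr\,\Lambda\}<t\le\lambda_+$ and $0<\alpha<1$. Put
$\sigma_i^2=\min\{1,\nu(t)/\lambda_i\}$ for $i\le p$, and $\sigma_i=0$ for $i>p$.
Let $\Gamma=(\sigma_iN_i)_{i\le d}$ with $N\sim\gamma_d$. Then $\E\,Q(\Gamma)=F(\nu(t))=t$.
Let $v_1,\dots,v_{2^d}$ be the vectors
\[
2^{-d/2}\Big(\pm\sqrt{1-\sigma_1^2},\ \dots,\ \pm\sqrt{1-\sigma_d^2}\Big),
\]
one for each choice of signs. They form a rank-one decomposition of the kind used in \cite{sturm2003}:
\[
\sum_jv_jv_j^\top=I-\Cov(\Gamma),\qquad Q(v_j)=2^{-d}(\tr\,\Lambda-t)<0,\qquad |v_j|\le1 .
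\]
Let $\xi_j=\pm\alpha^{-j/2}$ with probability $\alpha^j/2$ each, and $\xi_j=0$ otherwise.
Take these variables independent of each other and of $N$. Then
\[
S=\Gamma+\sum_j\xi_jv_j
\]
is centered and has identity covariance.

\emph{Upper bound on $G_\infty$:} Let hats denote conditional means given a signal $U$ generated from $S$.
Expand $g(U)=\E\,Q(\hat\Gamma+\sum_j\hat\xi_jv_j)$. The form $Q$ is convex on the span of the first
$p$ coordinates, so $\E\,Q(\hat\Gamma)\le t$. The terms $Q(v_j)\E\hat\xi_j^2$ are nonpositive.
Conditional expectation contracts every $L^r$ norm, so H\"older's inequality bounds the cross terms:
\begin{align*}
|\E\hat\xi_i\hat\xi_j|&\le\|\xi_i\|_\infty\|\xi_j\|_1=\alpha^{(j-i)/2}\qquad(i<j),\\
|\E\hat\Gamma_i\hat\xi_j|&\le\|\Gamma_i\|_4\|\xi_j\|_{4/3}\le3^{1/4}\alpha^{j/4}.
\end{align*}
Hence $G_\infty\le t+c\,\alpha^{1/4}$, where $c$ depends only on $\Lambda$.

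\emph{Upper bound on $\kappa$:} The vector $S_-$ is a function of $(\xi_j)_j$. Thus
$h(S_+\mid S_-)\ge h(\Gamma_1,\dots,\Gamma_p)$, and
\[
\kappa\le-\frac12\sum_{i\le p}\log\sigma_i^2=R_\Lambda(t).
\]
Theorem~\ref{thm:lower} at $R=0$ now gives $G_\infty\ge t$.

\emph{Choice of $t$:} Fix $\alpha$ so small that $\delta-c\alpha^{1/4}>\max\{0,\tr\,\Lambda\}$.
As a function of $t$, the vector $S$ is continuous in $L^2$. We may compute $G_\infty$ as a supremum
over all signals jointly distributed with $(N,(\xi_j)_j)$, a class that does not depend on $t$.
Replacing $S$ by another member $\tilde S$ of the family changes the gain of each such signal by at most
$2\sqrt d\,\|\Lambda\|\,\|S-\tilde S\|_2$. So $G_\infty$ is continuous in $t$.
Since $t\le G_\infty\le t+c\alpha^{1/4}$, some $t_\alpha\in[\delta-c\alpha^{1/4},\delta]$ gives
$G_\infty=\delta$. For these laws, $\kappa\le R_\Lambda(t_\alpha)\to R_\Lambda(\delta)$ as $\alpha\to0$.
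\end{proof}

The fraction in \eqref{eq:fraction} is also optimal for every $k$ and $R$, since
$Z=\Theta=X\sim\gamma_k$ with $W_e=I$ attains it. We next determine the reach of the Gaussian formula.

\begin{corollary}
\label{cor:rigid}
Fix a rate $R$ in the interior regime, meaning that $\nu:=\nu(\Delta_\Lambda(R))<\lambda_p$.
Then $D_e(R)-D_\infty=\Delta_\Lambda(R)$ if and only if
\begin{equation}
S_+\sim\gamma_p\qquad\text{and}\qquad\E[S_-\mid S_+]=0 .
\label{eq:rigid}
\end{equation}
In that case \eqref{eq:gauss} holds at all rates.
\end{corollary}

\begin{proof}
With $\hat S=\E[S\mid U]$, we have
\begin{equation}
\lambda_+-g(U)=\sum_{i\le p}\lambda_i\E(S_i-\hat S_i)^2+\sum_{i>p}|\lambda_i|\,\E\hat S_i^2 .
\label{eq:split}
\end{equation}
Assume \eqref{eq:rigid}. By the classical Gaussian RD theorem, the first sum is at least
$\Delta_\Lambda(I(S;U))$. The waterfilling test channel on $S_+$ attains this value and makes the second
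sum vanish. This proves \eqref{eq:gauss} at all rates.

Conversely, assume equality at $R$. Theorem~\ref{thm:upper} forces $\rho=0$, that is, $G_\infty=\lambda_+$.
By \eqref{eq:split}, there are signals along which $\hat S_+\to S_+$ and $\hat S_-\to0$ in $L^2$.
For every bounded Lipschitz $f$,
\[
\E[S_-f(S_+)]=\lim\E[S_-f(\hat S_+)]=\lim\E[\hat S_-f(\hat S_+)]=0 .
\]
Hence $\E[S_-\mid S_+]=0$. Let $U$ be $S_+$ plus independent Gaussian noise with covariance
$\diag(\nu/(\lambda_i-\nu))_{i\le p}$. Linear estimation of $S_i$ has error $\nu/\lambda_i$, so \eqref{eq:split} gives
$g(U)\ge\lambda_+-p\nu=G(R)$. By the maximum-entropy property, $I(S;U)\le R$, strictly unless $U$ is Gaussian.
Strict inequality would make the concave nondecreasing function $G$ constant on $[I(S;U),\infty)$,
which contradicts $G(R)<G_\infty$. So $U$ is Gaussian, and dividing characteristic functions shows that $S_+\sim\gamma_p$.
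\end{proof}

\section{Implications in Learning Systems}
\label{sec:learning}

\subsection{Depth and Multimodality Without Gaussian Assumptions}

In \cite[Sec.~V-B]{akyol2026}, a network starts from a constant state $H^{(0)}$ and draws
$H^{(j+1)}$ from $(H^{(j)},Z)$. Compute is modeled by the budgets
\begin{equation}
I(Z;H^{(j+1)}\mid H^{(j)})\le R_j,\qquad j=0,\dots,L-1 .
\label{eq:layers}
\end{equation}
Exponential improvement with depth is derived there for a Gaussian state.
Our scheme is sequential, so it gives this improvement for every source, at all depths at once.

\begin{corollary}
For every source, all positive budgets, and every $\eps'>0$, some network obeying \eqref{eq:layers}
has the following property. For each $j\le L$, the estimate $\E[X\mid H^{(j)}]$ has semantic distortion at most
\[
D_\infty+(D_0-D_\infty)\exp\Big(-\frac2p\sum_{i<j}R_i\Big)+\eps' .
\]
\end{corollary}

\begin{proof}
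Use the construction in the proof of Theorem~\ref{thm:upper} with $R=\sum_jR_j$, generating $U_0$ from $S$.
Obtain $H^{(j+1)}$ by appending the next $\lfloor2R_j/((1+\eps)\tau)\rfloor$ binary variables to $H^{(j)}$.
The Markov chain $Z-Y-H^{(L)}$ and \eqref{eq:stepinfo} give \eqref{eq:layers}.
Each state contains the earlier ones, so the conditional laws of $H^{(j+1)}$ given $(H^{(j)},Z)$ define a
network with the same joint law. Apply Lemma~\ref{lem:reduce}, \eqref{eq:steploss}, and \eqref{eq:decay},
with $G_\infty-\delta_0$, $\eps$, and $\tau$ small enough.
\end{proof}

Here $Z$ may consist of any number of dependent, nonlinear modalities. They affect the floor $D_\infty$,
but the exponent is never smaller than $2/k$ per nat.

\subsection{Nonlinear Semantics and the Blaschke--Santal\'o Inequality}

Applied to a direct encoder with a monotone semantic map, the constant in \eqref{eq:fraction}
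yields a sharp entropy inequality.

\begin{corollary}
\label{cor:santalo}
Let $\psi:\mathbb R^k\to\mathbb R^k$ have a bounded, uniformly continuous Jacobian whose symmetric
part satisfies $J(x)\succeq cI$ for some $c>0$. Let $X$ have finite second moments and finite
differential entropy, and put $\delta=\E[(X-\E X)^\top\psi(X)]$. Then
\[
h(X)+\frac12\E\log\det J(X)\le\frac k2\log\frac{2\pi e\,\delta}{k}.
\]
\end{corollary}

\begin{proof}
Take $Z=X$, $W_e=I$, and $\Theta=(X+\psi(X))/2$. The gain of a signal is $\E[(\hat X-\E X)^\top\psi(X)]$. Therefore
\[
\delta-g(U)=\E\,\phi(X,\hat X),\qquad
\phi(x,z):=(x-z)^\top(\psi(x)-\psi(z))\ge c|x-z|^2 .
\]
It follows that $G_\infty=\delta>0$. Fix $\eps>0$. By Theorem~\ref{thm:upper} and Lemma~\ref{lem:finite}, for each
$R$ there is a finite-valued $U$, generated from $S$, with $I(X;U)\le R$ and
$\E\phi(X,\hat X)\le(1+\eps)\delta e^{-2R/k}$. Put $\beta=ke^{2R/k}/(2\delta)$.
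The Gibbs variational inequality, applied given $U$, yields
\[
h(X\mid U)+\frac12\E\log\det J(X)-\beta\,\E\phi(X,\hat X)
\le\sup_z\log\int e^{-\beta\phi(x,z)}\sqrt{\det J(x)}\,dx .
\]
Substitute $x=z+y/\sqrt\beta$. The integrand is at most a constant times $e^{-c|y|^2}$.
As $R\to\infty$, its difference from $e^{-y^\top J(z)y}\sqrt{\det J(z)}$ tends to zero for each $y$, uniformly in $z$.
So the right side is $\frac k2\log(\pi/\beta)+o(1)$. Since $h(X\mid U)\ge h(X)-R$, we obtain
\[
h(X)+\frac12\E\log\det J(X)\le(1+\eps)\frac k2+\frac k2\log\frac{2\pi\delta}{k}+o(1).
\]
Let $R\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{remark}
If $\psi$ is a gradient, the corollary reads $h(X)+h(\psi(X))\le k\log(2\pi e\delta/k)$.
For smooth transport maps, this is the scale-optimized form of Fathi's symmetrized Talagrand
inequality, which is dual to the functional Blaschke--Santal\'o inequality \cite{fathi2018}.
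Courtade, Fathi, and Mikulincer \cite{cfm2024} gave a stochastic proof of Fathi's inequality,
based on time-reversed martingales. We did not use either inequality in proving Theorem~\ref{thm:upper}.
\end{remark}

\section{Discussion and Future Directions}
\label{sec:discussion}

\subsection{Posterior Geometry Beyond a Single Covariance}

For a Gaussian source, one posterior covariance describes the optimal design. For a general source,
the posterior covariance is random, and the direction worth revealing changes with each observation.
The number of profitable directions, however, never exceeds $p$. This is the content of
Lemma~\ref{lem:inertia}, and it explains why the concealed directions do not enter the exponent.

\subsection{Modeling Assumptions and Limitations}

Formula \eqref{eq:main} is exact as a worst case. For an individual non-Gaussian source, we have in general only the
variational formula of Theorem~\ref{thm:coding} and the bounds \eqref{eq:sandwich}. The lower bound is
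empty when $\kappa=\infty$, as it is for discrete sources. The value $D_\infty$ usually has no closed
form, and our scheme needs a nearly optimal unconstrained signal as its input.

Theorem~\ref{thm:sharp} ranges over all joint laws with the given moments, and it omits the endpoint
$\delta=\tr\,\Lambda$. The worst case could be smaller if $\Theta-BX$ is required to be independent of $X$.
Finite blocklengths and decoder side information are not treated here.

\section{Conclusion}
\label{sec:conclusion}

The Gaussian strategic RD function is one member of a family of two-level waterfilling functions.
This family bounds the RD function of every square-integrable source, and it gives the exact
worst case once the second moments and the unconstrained value are fixed. In particular, at rate $R$
an encoder forfeits at most a fraction $e^{-2R/k}$ of its gain from persuasion, for any source and any observation.

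\end{document}
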